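# Spurious Attractors of Warm-Started Line-Search Methods with BFGS Directions on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminifard and Grapiglia proved complexity bounds for a Metropolis-based non-monotone line search with gradient-related directions, and tested it with BFGS directions. In this paper, we show that the bounds do not extend to the tested method, even for convex objectives and random starting points. For every dimension $n\ge2$ and every fixed choice of the parameters, we construct a $C^\infty$, strictly convex, coercive function with Lipschitz gradient on which the method, in exact arithmetic, converges to the same non-stationary point from an open set of starting points. For the parameter values of their experiments, this set can fill all but an arbitrarily small fraction of a ball containing the minimizer. The construction exploits the warm start of each line search from the previous step size. For objectives that are bounded below and have Lipschitz gradient, we also prove that the failure is impossible if $n=1$ or if the objective is strongly convex.

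## 1 Introduction

This work concerns line-search methods for the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is bounded below and has a Lipschitz continuous gradient. Write $g_k=\nabla f(x_k)$. Given a descent direction $d_k$, a relaxed Armijo rule accepts a trial point $x^+=x_k+td_k$ if
$$f(x^+)\le f(x_k)+\rho t\langle g_k,d_k\rangle+\nu,\tag{1}$$
where $\rho\in(0,1)$ and $\nu\ge0$. Let $f_k^{\max}$ be the largest of the values $f(x_{k-m})$, $0\le m\le\min\{k,M\}$. Aminifard and Grapiglia [1] compare five choices of $\nu$:

- **M**, the monotone rule: $\nu=0$.
- **NM1** [9]: $\nu=f_k^{\max}-f(x_k)$.
- **NM2** [14]: $\nu=C_k-f(x_k)$. Here $C_k$ is the average of the values $f(x_m)$, $m\le k$, with weights proportional to $\eta_m\cdots\eta_{k-1}$, where $0\le\eta_m\le\bar\eta<1$.
- **NM3** [8]: $\nu=\sigma(k+1)^{-\max\{\theta,\;f(x^+)-f(x_k)\}}$.
- **NM4** [1]: $\nu=\sigma(k+1)^{-\max\{\theta,\;(f_k^{\max}-f(x^+))/(\rho t\langle g_k,d_k\rangle)\}}$.

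The last rule is designed to escape spurious local minima. As in [7, 8], the line search is *warm-started*: its first trial step size is the previously accepted one divided by the backtracking factor $\beta$.

Let $T(\epsilon)=\inf\{k:\|g_k\|\le\epsilon\}$. For NM4, it is proved in [1] that $T(\epsilon)=\mathcal O(\epsilon^{-2})$ if $\theta>1$ and $T(\epsilon)=\mathcal O(\epsilon^{-2/\theta})$ if $\theta\in(0,1)$, provided that the directions are gradient-related (Assumption A3 below). The experiments in [1] use BFGS directions, for which this assumption is not verified. We ask how much of the guarantee holds for the method that was tested.

For convex functions one would expect a positive answer. Powell [12] proved that BFGS with Wolfe steps converges on smooth convex functions, and Ding, Jin, Yang and Zhou [6] recently obtained the corresponding $\mathcal O(\epsilon^{-2})$ bound. Byrd and Nocedal [2] treated backtracking from the unit step under strong convexity. The counterexamples of Dai [3, 4], Mascarenhas [11] and Diao [5] are nonconvex, and the convex counterexamples of Xie [13] are nonsmooth. For Newton's method, Jarre and Toint [10] gave strictly convex examples with a non-stationary limit. These smooth examples are built around a prescribed trajectory, so they leave open whether a random starting point removes the difficulty.

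We construct a smooth, strictly convex function on which all five methods, with BFGS directions, have a *spurious attractor*: a non-stationary point that is the limit of every run started in an open set. For the parameter values used in [1], this set can be a spherical shell around the minimizer with an arbitrarily large ratio of radii. We are not aware of an earlier example in which a BFGS method fails on a smooth convex function from an open set of starting points. We also show that, for M, NM3 and NM4, the example can be made neither one-dimensional nor strongly convex.

Section 2 describes the algorithm and constructs the example. Section 3 proves the two positive results.

## 2 The Example and its Basin of Attraction

We first explain the mechanism. After a step through a region of very small curvature, the BFGS direction is very long, and backtracking produces a very small step size. If the accepted step meets more curvature, the next direction has a normal length again. The warm start, however, remembers the small step size, and the method spends many iterations almost at rest.

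During these iterations the BFGS direction approaches the local Newton direction. This is a form of the classical fact that BFGS learns curvature along its steps whatever their lengths [2]. We choose $f$ so that the Newton directions are almost orthogonal to the gradient and all point to one target. We then arrange for the next long step to land near this target, again with a very small step size. A whole box of trajectories is thus focused into the next box, and the process repeats.

The method tested in [1] is the following.

> **Algorithm 1.** Warm-started line search with safeguarded BFGS directions
>
> **Step 0.** Choose $x_0\in\mathbb R^n$, $\alpha_0>0$, $\beta,\rho\in(0,1)$ and one of the five rules. Set $H_0=I$ and $k=0$.
>
> **Step 1.** Stop if $g_k=0$. Otherwise set $d_k=-H_kg_k$.
>
> **Step 2.** Let $t_k$ be the first of $\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\dots$ that satisfies (1).
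>
> **Step 3.** Set $s_k=t_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$ and $\alpha_{k+1}=t_k/\beta$. If $\langle s_k,y_k\rangle>0$, set
> $$H_{k+1}=\Big(I-\frac{s_ky_k^T}{\langle s_k,y_k\rangle}\Big)H_k\Big(I-\frac{y_ks_k^T}{\langle s_k,y_k\rangle}\Big)+\frac{s_ks_k^T}{\langle s_k,y_k\rangle}.\tag{2}$$
> Otherwise set $H_{k+1}=H_k$. Increase $k$ by one and return to Step 1.

The assumptions of [1] are:

**A1.** $\nabla f$ is Lipschitz continuous with constant $L$.

**A2.** $f$ is bounded below.

**A3.** $\langle g_k,d_k\rangle\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$ for all $k$ and some $c_1,c_2>0$.

We never assume A3. We use the notation
$$B_k=H_k^{-1},\quad h_k=\langle g_k,H_kg_k\rangle,\quad q_k=\frac{H_kg_k}{h_k},\quad D_k=-\langle g_k,s_k\rangle,\quad u_k=\frac{\langle s_k,y_k\rangle}{D_k}.$$
Thus $\langle g_k,q_k\rangle=1$, $s_k=-D_kq_k$ and $u_k=-\langle y_k,q_k\rangle$. Formula (2) is equivalent to
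$$B_{k+1}=B_k-\frac{g_kg_k^T}{h_k}+\frac{y_ky_k^T}{\langle s_k,y_k\rangle}.\tag{3}$$
Let $V_k$ be the hyperplane orthogonal to $g_k$. Let $\underline b_k$ and $\overline b_k$ be the minimum and maximum of $\langle v,B_kv\rangle$ over unit vectors $v\in V_k$.

**Lemma 2.1.** *Suppose that $g_k,g_{k+1}\ne0$ and $\langle s_k,y_k\rangle>0$.*

*(a) Upper bounds on $\|g_k\|,\|q_k\|,\|y_k\|$, together with positive upper and lower bounds on $\underline b_k,\overline b_k,D_k,\langle s_k,y_k\rangle$, confine $H_{k+1}$ to a compact set of positive definite matrices.*

*(b) Suppose that $y_k=G_ks_k$ with $G_k$ symmetric positive definite, and that $\varepsilon_k=\|y_k\|\|q_k\|<1$. Then*
$$(1-\varepsilon_k)^2\underline b_k\le\underline b_{k+1}\le\overline b_{k+1}\le(1+\varepsilon_k)^2\overline b_k+\|G_k\|.\tag{4}$$
*Moreover, $p_k=(1-u_k)q_{k+1}-q_k$ belongs to $V_{k+1}$, and*
$$\langle v,B_{k+1}p_k\rangle=-\langle v,G_kq_k\rangle\quad\text{for all }v\in V_{k+1},\tag{5}$$
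$$d_{k+1}=-\frac{1-u_k}{\langle G_kq_k,q_{k+1}\rangle}\,q_{k+1}.\tag{6}$$

*Proof.* For $v\in\mathbb R^n$, put $v'=v-\langle g_k,v\rangle q_k\in V_k$. Since $B_kq_k=g_k/h_k$, formula (3) gives
$$\langle v,B_{k+1}v\rangle=\langle v',B_kv'\rangle+\frac{\langle y_k,v\rangle^2}{\langle s_k,y_k\rangle}.\tag{7}$$
Under the bounds in (a), the right-hand side is at most a constant times $\|v\|^2$. Because $\langle y_k,v\rangle=\langle y_k,v'\rangle-u_k\langle g_k,v\rangle$, it is also at least a positive constant times $\|v'\|^2+\langle g_k,v\rangle^2$, which controls $\|v\|^2$. This proves (a).

For $v\in V_{k+1}$ we have $v'=v+\langle y_k,v\rangle q_k$. Together with (7) and $\|y_k\|^2\le\|G_k\|\langle s_k,y_k\rangle$, this gives (4). Next, $\langle g_{k+1},q_k\rangle=1-u_k$, so $p_k\in V_{k+1}$. The secant equation gives $B_{k+1}q_k=G_kq_k$, while $B_{k+1}q_{k+1}=g_{k+1}/h_{k+1}$. These identities imply (5) and $\langle G_kq_k,q_{k+1}\rangle=(1-u_k)/h_{k+1}$, which is (6). ∎

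We now fix some constants. Let $\lambda$ be the midpoint of $(\rho,\min\{1,\rho/\beta\})$. Let $\delta>0$ be sufficiently small in terms of $n,\beta,\rho$. In particular, $\delta\le1/8$ and $3\delta<\min\{\lambda,1-\lambda\}$. The constants in every $\mathcal O(\delta)$ below depend only on $n,\beta,\rho$.

Choose an integer power $\tau$ of $\beta$ so small that
$$\bar\tau:=\frac{2\tau}{1-\beta}\le\delta\qquad\text{and}\qquad\tau+\frac{5\bar\tau}{1-\beta}\le\frac14.\tag{8}$$
Put $r_*=1-\tau\beta/(1-\beta)$, $r_+=r_*-\tau/3$ and $r_-=r_*-2\tau/3$. Define the cubes
$$X=[1-\tau^2,1+\tau^2]^n,\quad U=[1-\bar\tau,1+\bar\tau]^n,\quad U_+=[r_+,1+\bar\tau]^n,\quad U_-=[1-\bar\tau,r_-]^n.$$
The cube $X$ lies in the interior of $U_+$. Coordinates of vectors are written $x^{(l)}$.

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The *blend* from a function $P_-$ to a function $P_+$ over an interval is $(1-\chi)P_-+\chi P_+$, with $\chi$ rescaled to that interval. If $P_\pm'>0$, and $P_-\le P_+$ on the interval, then the blend has a positive derivative.

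For $0<\xi\le a<1$, let $P_{a,\xi}:(0,\infty)\to\mathbb R$ be the blend over $[r_-,r_+]$ with
$$P_{a,\xi}(r)=(1-\sqrt a)\,r^\xi\quad(r\le r_-),\qquad P_{a,\xi}(r)=r^a\quad(r\ge r_+).$$
Its derivative is positive, because $r^a\ge1-a\ge1-\sqrt a$ on $[1/2,1]$. As $a\to0$, the function $P_{a,\xi}-1$ and all its derivatives tend to zero on compact sets, uniformly in $\xi\le a$.

The next lemma is the focusing property. Wherever a run starts in $X$, it ends with a direction along which the step size $\xi$ leads almost to the origin.

**Lemma 2.2.** *Fix $\gamma_1,\dots,\gamma_n>0$ and a compact set $\mathcal K$ of positive definite matrices. Let $0<\xi\le a<1$, and let $F$ be a smooth function with $\partial_lF(x)=\gamma_lP_{a,\xi}(x^{(l)})$ on $U$. Apply BFGS to $F$ from $x_0\in X$ and $H_0\in\mathcal K$, with step sizes*
$$t_k=a\tau\beta^{N-k},\qquad k=0,\dots,N+1,$$
*where $N\ge a^{-2}$. If $a$ is sufficiently small, then $x_0,\dots,x_{N+2}\in U$, and every step satisfies (1) with $\nu=0$. Moreover,*
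$$\|q_{N+2}\|\le C,\qquad c\le\underline b_{N+2}\le\overline b_{N+2}\le CN,\qquad x_{N+2}+\xi d_{N+2}=o(1)\quad(a\to0).$$
*The threshold for $a$, the constants $c,C>0$ and the term $o(1)$ are uniform in $x_0,H_0,\xi,N$.*

*Proof.* All estimates below have this uniformity. On $U$ we have $\nabla F=\gamma+\mathcal O(\sqrt a)$. For a step inside $U$, let $G_k$ be the mean Hessian along the step. It is diagonal, with entries $\gamma_lP_{a,\xi}'(\zeta_l)$ for some $\zeta_l$ between $x_k^{(l)}$ and $x_{k+1}^{(l)}$. Define
$$G_*=\nabla^2F(x_0),\qquad q_*=\frac{x_0}{\langle g_0,x_0\rangle},\qquad\|v\|_*^2=\frac{\langle v,G_*v\rangle}{a}.$$
The norm $\|\cdot\|_*$ is uniformly equivalent to the Euclidean norm, and $G_*x_0=ag_0$. Let $K\le N$ be the largest index such that $x_0,\dots,x_K\in U_+$.

*Step 1: the direction approaches $q_*$.* We prove by induction that, for $k\le K$,
$$\|q_k-q_*\|_*\le\|q_0-q_*\|_*+1,\qquad\|d_k\|\le C_0/a.\tag{9}$$
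The first inequality gives a uniform bound $\|q_k\|\le C_1$. Since $\|q_k\|\ge1/\|g_k\|$, steps in $U_+$ satisfy $\langle G_kq_k,q_k\rangle\ge c_0a$ for a uniform $c_0>0$. Choose $C_0\ge2C_1/c_0$ large enough that (9) holds for $k=0$. The remaining constants may depend on $C_0$.

Suppose that (9) holds up to $k<K$. The step sizes grow geometrically, so the path from $x_0$ to $x_{k+1}$ has length $\mathcal O(t_k/a)$. The second and third derivatives of $F$ are $\mathcal O(a)$ on $U_+$. Therefore
$$\|y_k\|+u_k+\|g_{k+1}-g_0\|+\|G_k-G_*\|=\mathcal O(t_k).\tag{10}$$
Since $\sum_mt_m=\mathcal O(a)$, repeated use of (4) gives
$$c\le\underline b_{k+1}\le\overline b_{k+1}\le C(1+ak).\tag{11}$$

Let $e$ be the orthogonal projection of $q_k-q_*$ onto $V_{k+1}$. By (10) and $\langle g_k,q_k\rangle=\langle g_0,q_*\rangle=1$, we have $q_k-q_*=e+\mathcal O(t_k)$. Since $G_*q_*$ is parallel to $g_0$, it follows that
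$$\langle v,G_kq_k\rangle=\langle v,G_*e\rangle+\mathcal O(t_k)\quad\text{for unit vectors }v\in V_{k+1}.$$
Define a linear map $A$ of $V_{k+1}$ by $\langle v,B_{k+1}Aw\rangle=\langle v,G_*w\rangle$ for $v,w\in V_{k+1}$. Then (5) gives $p_k=-Ae+\mathcal O(t_k)$, and hence
$$q_{k+1}-q_*=(I-A)e+\mathcal O(t_k).$$
The map $A$ is self-adjoint for the inner product defined by $G_*$. By (11), its eigenvalues lie in $[ca/(1+ak),\,Ca]$. Thus, for small $a$,
$$\|q_{k+1}-q_*\|_*\le\Big(1-\frac{ca}{1+ak}\Big)\|q_k-q_*\|_*+Ct_k.$$
Iterating this inequality yields
$$\|q_{k+1}-q_*\|_*\le(1+a(k+1))^{-c}\,\|q_0-q_*\|_*+Ca.\tag{12}$$
This proves the first part of (9). We also have $q_{k+1}-q_k=\mathcal O(a)$, so $\langle G_kq_k,q_{k+1}\rangle\ge c_0a/2$. The second part of (9) now follows from (6).

*Step 2: the iterates cross from $U_+$ to $U_-$ in one step.* Put $N'=\lceil N/2\rceil$. By (9), the steps with index at most $\min\{N',K\}$ have total length $\mathcal O(\beta^{N/2})=o(1)$. Hence $K>N'$. Since $aN'\to\infty$, inequality (12) gives $q_k=q_*+o(1)$ for $N'\le k\le K$.

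For $N'\le k<K$, we have $G_k/a=\operatorname{diag}(\gamma_l/\zeta_l)+o(1)$. By (6),
$$-a\,d_{k+1}=\frac{\sum_l\gamma_lx_0^{(l)}}{\sum_l\gamma_l(x_0^{(l)})^2/\zeta_l}\;x_0+o(1).\tag{13}$$
All the numbers $\zeta_l$ and $x_0^{(l)}$ lie in $[1-\bar\tau,1+\bar\tau]$, and $\bar\tau\le1/8$. So, for small $a$, every coordinate of (13) lies in $[1-4\bar\tau,1+4\bar\tau]$. Summing the steps and using (8), we obtain
$$\Big|x_{K+1}^{(l)}-1+\frac{\tau\beta^{N-K}}{1-\beta}\Big|\le\tau^2+\frac{4\bar\tau\tau}{1-\beta}+o(1)\le\frac\tau4.$$
If $K<N$, this places $x_{K+1}$ in $U_+$, contrary to the definition of $K$. Hence $K=N$, and every coordinate of $x_{N+1}$ is within $\tau/4$ of $r_*-\tau$. Thus $x_{N+1}$ lies in $U_-$, at distance at least $\tau/12$ from its boundary.

*Step 3: the last step is short.* For each $l$,
$$P_{a,\xi}(x_N^{(l)})-P_{a,\xi}(x_{N+1}^{(l)})=\sqrt a+\mathcal O(a).$$
The diagonal entries of $G_N$ therefore lie in $[c\sqrt a,C\sqrt a]$. By (4)–(6),
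$$\underline b_{N+1}\ge c,\qquad q_{N+1}=q_N+\mathcal O(\sqrt a),\qquad\|d_{N+1}\|=\mathcal O(a^{-1/2}).$$
Since $t_{N+1}=\mathcal O(a)$, we get $\|s_{N+1}\|=\mathcal O(\sqrt a)$. Consequently $x_{N+2}\in U_-$ and
$$G_{N+1}/\xi=\operatorname{diag}\big(\gamma_l/x_{N+2}^{(l)}\big)+o(1).$$
Another application of (4) and (5) gives $q_{N+2}=q_*+o(1)$ and the stated bounds on $\underline b_{N+2}$ and $\overline b_{N+2}$.

The steps with index at least $N'$ are parallel to vectors $q_*+o(1)$ and have bounded total length. Hence $x_{N+2}=rx_0+o(1)$ for a scalar $r\in[1/2,2]$. The computation leading to (13), with $\xi$ in place of $a$ and $\zeta_l=rx_0^{(l)}$, gives
$$-\xi d_{N+2}=rx_0+o(1)=x_{N+2}+o(1).$$

Finally, every step satisfies $F(x_{k+1})-F(x_k)\le-D_k+C\sqrt a\,\|q_k\|D_k\le-\rho D_k$ for small $a$. ∎

We next chain infinitely many copies of this configuration. Let $S>0$ be a scale to be chosen later. For $j\ge1$, define
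$$w_j=S2^{-j}\big(\delta^{j^2+1},\dots,\delta^{j^2+1},1\big),\qquad\pi_j=\big(1+\delta^{j^3},\dots,1+\delta^{j^3},\delta^{j^2}\big).$$
Put $z_1=0$, $z_{j+1}=z_j-w_j$, $\bar x=\lim z_j$ and $\bar\pi=(1,\dots,1,0)$. Stage $j$ will lead from near $z_j$, where the gradient is close to $\pi_j$, to near $z_{j+1}$.

The *stage-$j$ coordinates* of a point $x$ are $(x^{(l)}-z_{j+1}^{(l)})/w_j^{(l)}$. Let $X_j$ and $Y_j$ be the boxes given in these coordinates by $X$ and $[-\delta,1+\delta]^n$.

Fix a coordinate $l$ and numbers $0<\xi_j\le a_j<1$. For $t\in\mathbb R$ and $j\ge1$, write $\hat r_j(t)=(t-z_{j+1}^{(l)})/w_j^{(l)}$ and set
$$Q_j(t)=\pi_j^{(l)}P_{a_j,\xi_j}(\hat r_j(t)),\qquad J_j=\{t:|\hat r_j(t)-(1-\lambda)|\le\delta\}.$$
Also set $Q_0(t)=3+\tanh t$ and $J_0=\{t:2\le\hat r_1(t)\le3\}$. The intervals $J_0,J_1,\dots$ are disjoint and move left towards $\bar x^{(l)}$. Define $\Gamma_l:\mathbb R\to\mathbb R$ as follows:

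- To the right of $J_0$, it equals $Q_0$.
- Between $J_j$ and $J_{j-1}$, it equals $Q_j$.
- On $J_j$, it is the blend from $Q_{j+1}$ to $Q_j$.
- At $\bar x^{(l)}$ it equals $\bar\pi^{(l)}$, and for $t<\bar x^{(l)}$ it equals $\bar\pi^{(l)}-2e^{-1/(\bar x^{(l)}-t)}$.

**Lemma 2.3.** *There are numbers $\bar a_j\in(0,1)$ such that, whenever $0<\xi_j\le a_j\le\bar a_j$ for all $j\ge1$, the function*
$$\varphi(x)=\sum_{l=1}^n\int_0^{x^{(l)}}\Gamma_l(t)\,dt$$
*is $C^\infty$ and strictly convex, with $\|\nabla\varphi\|\le4\sqrt n$. Its Hessian has a bound independent of the $a_j$ and $\xi_j$.*

*Moreover, let $\Delta_j=\pi_j^{(n)}w_j^{(n)}$. If the stage-$j$ coordinates of $x$ and $x'$ lie in $U$, and those of $x+s$ lie in $[-\delta,\delta]^n$, then $\varphi(x')-\varphi(x)=\mathcal O(\delta)\Delta_j$, and with $\Delta=\Delta_j$,*
$$\begin{aligned}-\langle\nabla\varphi(x),s\rangle&=(1+\mathcal O(\delta))\Delta,\\ \varphi(x)-\varphi(x+s)&=(\lambda+\mathcal O(\delta))\Delta,\\ \langle\nabla\varphi(x+s),s\rangle&=\mathcal O(\delta)\Delta.\end{aligned}\tag{14}$$

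*Proof.* For $j\ge1$, the function $Q_j$ is used only on a compact interval where $\hat r_j>0$. Choose $\bar a_j$ so that, on this interval and for every $l$, the function $Q_j-\pi_j^{(l)}$ and its first $j$ derivatives are at most $\delta^{(j+1)^3}$ in absolute value. Then $Q_{j+1}<Q_j$ on $J_j$ for all $j\ge0$. Hence $\Gamma_l'>0$ away from $\bar x^{(l)}$, and $|\Gamma_l|\le4$.

On $[z_{j+1}^{(l)},z_j^{(l)}]$, the derivative of order $m\le j$ of $\Gamma_l-\bar\pi^{(l)}$ is bounded by
$$C_m\big(\pi_j^{(l)}-\bar\pi^{(l)}\big)\big(1+1/w_j^{(l)}\big)^m,$$
where $C_m$ depends only on $m$, $\chi$ and $\delta$. For each $m$, this tends to zero as $j\to\infty$. Thus $\Gamma_l$ is $C^\infty$ and strictly increasing, with a uniformly bounded derivative.

Let $F$ be $\varphi/\Delta_j$ written in stage-$j$ coordinates. For $l<n$, we have $|\partial_lF|\le4\delta$. The derivative $\partial_nF$ is an increasing function of the last coordinate. It is $\mathcal O(\delta)$ on $[-\delta,1-\lambda-\delta]$ and $1+\mathcal O(\delta)$ on $[1-\lambda+\delta,1+\delta]$. In these coordinates, every component of $s$ is $-1+\mathcal O(\delta)$. The stated estimates follow by evaluation and integration. ∎

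We can now state the main result.

**Theorem 2.4.** *Let $n\ge2$, and fix $\alpha_0,\sigma,\theta>0$, $\beta,\rho\in(0,1)$, $M\ge1$ and $\bar\eta\in[0,1)$.*

*(i) There are a strictly convex, coercive function $f\in C^\infty(\mathbb R^n)$ satisfying A1 and A2, a point $\bar x$, and a nonempty open set $\Omega$ with the following property. For every $x_0\in\Omega$, the five versions of Algorithm 1 generate the same sequence, and*
$$x_k\to\bar x,\qquad\|\nabla f(x_k)\|\ge1\quad\text{for all }k\ge0.$$

*(ii) Suppose that $\beta=\rho=1/2$. There are constants $R_1$ and $L$ such that, for every $R>R_1$, statement (i) holds with*
$$\Omega=\{x:R_1<\|x\|<R\}$$
*for a function whose gradient is $L$-Lipschitz and whose minimizer has norm less than $R_1$. This remains true if each run uses $\sigma=|f(x_0)|$.*

*Proof.* *Step 1: the objective.* Put $\Lambda=4\sqrt n/\delta$. Choose $S$ so large that $X_1$ contains the closed ball of radius $2\alpha_0\Lambda$ about $z_1=0$. Then choose $R_0$ so large that all the boxes $Y_j$ lie in $\{\|x\|<R_0/2\}$, and
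$$\delta R_0\ge\max\{1,2\alpha_0\Lambda,\sigma\},\qquad(1-2\alpha_0\Lambda/R_0)^2>\max\{1/2,\,2^{-\theta}\}.\tag{15}$$
Here $\sigma$ is the fixed constant in the statement. In case (i), let
$$\Omega=\big\{x\ne0:\big|R_0/\|x\|-(1-\lambda)\big|<\delta\big\},$$
and let $R$ be its outer radius. In case (ii), we have $\lambda=3/4$ and take $R_1=4R_0$.

Call the parameters $\xi_0$ and $(a_j,\xi_j)_{j\ge1}$ *admissible* if they all lie on the grid $\alpha_0\beta^{\mathbb Z}$ and
$$\xi_0\le\min\{\delta,\alpha_0\},\qquad R^{\xi_0}\le1+\delta,\qquad a_j\le\bar a_j,\qquad\xi_j\le\tau a_j.$$
Let $\psi$ be a smooth convex function with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$. For admissible parameters, define
$$\Phi(x)=\frac{\Lambda\|x\|^{1+\xi_0}}{1+\xi_0},\qquad\tilde\varphi=\varphi+\Lambda R_0,\qquad f=\tilde\varphi+\psi(\Phi-\tilde\varphi).$$
Since $|\varphi(x)|\le\delta\Lambda\|x\|$,
$$f=\tilde\varphi\ \text{ for }\|x\|\le R_0/2,\qquad f=\Phi\ \text{ for }\|x\|\ge(1+4\delta)R_0.\tag{16}$$
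In particular, $f$ is $C^\infty$. The map $(v,w)\mapsto v+\psi(w-v)$ is convex and nondecreasing in each argument, and it increases strictly when both arguments increase. Hence $f$ is strictly convex. Also $f\ge\Phi\ge0$, so $f$ is coercive. By (16), its minimizer has norm less than $4R_0$. The formula
$$\nabla^2f=(1-\psi')\nabla^2\varphi+\psi'\nabla^2\Phi+\psi''\,\nabla(\Phi-\varphi)\nabla(\Phi-\varphi)^T$$
and (16) bound $\nabla^2f$ independently of $R$ and of the admissible parameters.

*Step 2: two facts about the line search.* Put $\bar f=2\Lambda R$. For $x_0\in\Omega$, both $f(x_0)$ and $\sigma$ are at most $\bar f$. If $f(x_0)\ge\dots\ge f(x_k)$, then every relaxation term at iteration $k$ satisfies
$$0\le\nu\le f(x_{k-m})-f(x_k)+\omega_m\bar f\qquad(0\le m\le k),\tag{17}$$
where
$$\omega_m=(m+1)^{-\theta}+\mathbf 1_{\{m<M\}}+\frac{\bar\eta^{\,m+1}}{1-\bar\eta}\longrightarrow0.$$
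The first term of $\omega_m$ covers NM3 and NM4, and the second covers NM1. The third covers NM2, since the weight of $f(x_{k-i})$ in $C_k$ is at most $\bar\eta^{\,i}$. At $k=1$ we also have
$$\nu\le\max\{f(x_0)-f(x_1),\;2^{-\theta}\sigma\}.\tag{18}$$

The second fact is the following.

(J) *Suppose that $\xi\le\alpha_k$ lies on the grid, and that (14) holds for $f$ with $x=x_k$, $s=\xi d_k$ and some $\Delta>0$. If all relaxation terms at iteration $k$ are $\mathcal O(\delta)\Delta$, then $t_k=\xi$.*

Indeed, $t=\xi$ satisfies (1) because $\lambda>\rho$. For $r\ge1/\beta$, convexity gives $f(x+rs)\ge f(x+s)+(r-1)\langle\nabla f(x+s),s\rangle$. Therefore
$$f(x+rs)-f(x)-\rho r\langle g_k,s\rangle\ge\big(\rho/\beta-\lambda-\mathcal O(\delta)\big)\Delta.$$
Since $\lambda<\rho/\beta$ and $\delta$ is small, all larger trial step sizes are rejected.

*Step 3: every run enters $X_1$.* Take any admissible parameters and any $x_0\in\Omega$. The first trial step is radial and has length at most $2\alpha_0\Lambda$. It stays in the region where $f=\Phi$, and the radial slope along it lies in $[\Lambda,(1+\delta)\Lambda]$. It therefore satisfies (1) with $\nu=0$.

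Write $r_0=\|x_0\|$ and $r_1=\|x_1\|$. Both $s_0$ and $y_0$ are parallel to $x_0$. By (2), $\underline b_1=\overline b_1=1$ and $d_1$ points towards the origin. By the mean value theorem, for some $\zeta\in(r_1,r_0)$,
$$\xi_0\|d_1\|=r_1^{\xi_0}\zeta^{1-\xi_0}\in[r_1,r_0].$$
Thus $s=\xi_0d_1$ satisfies $\|x_1+s\|\le2\alpha_0\Lambda$, and $x_1+s\in X_1$. With $\Delta=\Lambda r_0$, the first and third estimates in (14) hold for $f$, and
$$f(x_1)-f(x_1+s)=\big(1-R_0/r_0+\mathcal O(\delta)\big)\Delta.$$

In case (i), it follows from (15), (18) and (J) that $t_1=\xi_0$.

In case (ii), the step size $\xi_0$ satisfies (1) with $\nu=0$, because $1-R_0/r_0\ge3/4$. For $t\ge2\xi_0$, the trial point has norm at least $r_1$. Hence
$$f(x_1+td_1)-f(x_1)-\tfrac12t\langle g_1,d_1\rangle\ge\Lambda r_1^{1+\xi_0}\ge f(x_1).$$
By (15), $f(x_1)>\max\{1/2,2^{-\theta}\}f(x_0)$, and $f(x_1)$ exceeds the fixed constant $\sigma$. So $f(x_1)$ exceeds the bound (18) for either choice of $\sigma$. Again $t_1=\xi_0$.

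Lemma 2.1(a) now places $H_2$ in a compact set $\mathcal K_1$ of positive definite matrices, independent of $x_0$ and of the admissible parameters.

*Step 4: choice of the parameters.* We choose them in the order $a_1,\xi_0,a_2,\xi_1,\dots$, maintaining the following statement.

(I$_j$) *The parameters preceding $a_j$ have been fixed. There are an index $k_j$ and a compact set $\mathcal K_j$ of positive definite matrices such that, for every admissible choice of the remaining parameters and every $x_0\in\Omega$, the five runs coincide and decrease $f$ up to iteration $k_j$, and*
$$x_{k_j}\in X_j,\qquad H_{k_j}\in\mathcal K_j,\qquad\alpha_{k_j}=\xi_{j-1}/\beta.$$

Step 3 proves (I$_1$) with $k_1=2$. Assume (I$_j$), and let $F$ be $f/\Delta_j$ written in stage-$j$ coordinates. With $W=\operatorname{diag}(w_j)$, replacing $H_k$ by $\Delta_jW^{-1}H_kW^{-1}$ turns the BFGS iteration for $f$ into that for $F$, with the same step sizes. The function $F$ has the form required by Lemma 2.2, with $\gamma_l=\pi_j^{(l)}w_j^{(l)}/\Delta_j$.

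In these coordinates, $X_{j+1}$ is a fixed neighborhood of the origin contained in $[-\delta,\delta]^n$. Choose $a_j\le\bar a_j$ on the grid so small that Lemma 2.2 applies and its term $o(1)$ lies in this neighborhood. Then choose an integer $N_j\ge a_j^{-2}$ so large that $\omega_{N_j+2}\bar f\le\delta\Delta_j$ and that
$$\xi_{j-1}:=a_j\tau\beta^{N_j+1}$$
meets its admissibility conditions.

Now $\alpha_{k_j}=a_j\tau\beta^{N_j}$. By Lemma 2.2, the first trial is accepted in each of the next $N_j+2$ iterations, under all five rules. These iterates lie in $U$ in stage-$j$ coordinates. At $k=k_j+N_j+2$, we have
$$x_k+\xi_jd_k\in X_{j+1},\qquad\alpha_k=a_j\tau\beta^{-2}\ge\xi_j.$$
Lemma 2.3 gives (14) with $\Delta=\Delta_j$. Together with (17) for $m=N_j+2$, it also shows that the relaxation terms are $\mathcal O(\delta)\Delta_j$. By (J), $t_k=\xi_j$.

Finally, Lemma 2.2 and (14) provide the bounds required in Lemma 2.1(a). They depend only on quantities already fixed, and not on $\xi_j,a_{j+1},\dots$. This defines $\mathcal K_{j+1}$ and proves (I$_{j+1}$) with $k_{j+1}=k+1$.

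The induction produces one admissible sequence, and hence one function $f$. For every $x_0\in\Omega$ and $k_j\le k<k_{j+1}$, the stage-$j$ coordinates of $x_k$ lie in $U$. Therefore $x_k\to\bar x$. For $k\ge2$ we have $x_k^{(1)}>\bar x^{(1)}$, so $\partial_1f(x_k)>1$. For $k=0,1$ we have $\|g_k\|\ge\Lambda>1$. ∎

Theorem 2.4 gives $T(\epsilon)=\infty$ for every $\epsilon<1$ and every $x_0\in\Omega$. Thus A3 cannot be dropped from the results of [1] for BFGS directions, whatever the value of $\theta$.

Part (ii) covers the settings of the experiments in [1], namely $\alpha_0=1$, $\beta=\rho=1/2$, $\theta=2$ and $\sigma=|f(x_0)|$. It also limits what multi-start can repair. If $m$ starting points are drawn uniformly from the ball of radius $R$, then all $m$ runs converge to $\bar x$ with probability at least $1-m(R_1/R)^n$. The error $f(\bar x)-\min f$ is at least $1/(2L)$, independently of $R$.

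## 3 Guarantees without Assumption A3

In this section we assume that every relaxation term at iteration $k$ satisfies
$$0\le\nu\le\sigma(k+1)^{-\theta},\qquad\theta>0.\tag{19}$$
This covers M, NM3 and NM4. We first show that two variables are necessary for the failure.

**Proposition 3.1.** *Suppose that $n=1$ and that A1, A2 and (19) hold. Then Algorithm 1 satisfies $T(\epsilon)<\infty$ for every $\epsilon>0$.*

*Proof.* If iteration $k$ backtracks, then the step $s_k/\beta$ violates (1) with $\nu=0$. In any dimension, A1 then gives
$$L\|s_k\|^2\ge2\beta(1-\rho)D_k.\tag{20}$$
Suppose that $|g_k|>\epsilon$ for all $k$. Call a step *long* if $|s_k|\ge\beta(1-\rho)|g_k|/L$. By A1, the other steps do not increase $f$. By (1) and (19), every sufficiently late long step decreases $f$ by at least $\rho\beta(1-\rho)\epsilon^2/(2L)$. So A2 allows only finitely many long steps.

By (20), backtracking then occurs only finitely often, and $t_k\to\infty$. But every update sets $H_{k+1}=s_k/y_k\ge1/L$, so $H_k\ge\min\{1,1/L\}$. All late steps are therefore long, a contradiction. ∎

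For strongly convex functions, we use the trace and determinant estimates of Powell [12] and Byrd and Nocedal [2]. These do not suffice by themselves, because after a warm start the accepted step can be very short even along a good direction. The next lemma bounds the time spent recovering from small step sizes.

**Lemma 3.2.** *Suppose that $f$ is $\mu$-strongly convex and satisfies A1. There are $v,\gamma>0$, depending only on $\mu,L,\beta,\rho$, and a number $T_0$, depending also on $n$ and $\alpha_0$, with the following property. If $T\ge T_0$ and $g_0,\dots,g_T\ne0$, then at least $vT/2$ indices $k<T$ satisfy $D_k\ge\gamma\|g_k\|^2$.*

*Proof.* Put $\kappa=L/\mu$ and
$$A_k=\frac{h_k}{\|g_k\|^2},\qquad E_k=\frac{D_k^2}{\|g_k\|^2\langle s_k,y_k\rangle}\le\frac1\mu,\qquad r_k=\ln\frac{A_{k+1}}{E_k}.$$
Then
$$D_k/\|g_k\|^2=t_kA_k=u_kE_k.\tag{21}$$
Let $0<v\le\min\{1/2,\,2\beta(1-\rho)/\kappa\}$, to be fixed below, and let $\mathcal S=\{k<T:u_k\ge v\}$. By (20) and strong convexity, $\mathcal S$ contains every backtracking iteration $k<T$. In this proof, the constants in $\mathcal O(\cdot)$ depend only on $\kappa$ and $\beta$, and $T_0$ is chosen after $v$.

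Take traces in (3). Since $\|y_k\|^2\le L\langle s_k,y_k\rangle$ and $1/A_T\le\operatorname{tr}B_T$, we obtain, for $T\ge n/L$,
$$\operatorname{tr}B_T\le2LT,\qquad\sum_{k=0}^T\frac1{A_k}\le2LT.\tag{22}$$
Also $\det B_{k+1}/\det B_k=u_k/t_k=A_k/E_k$. We have $A_0=1$, $\det B_T\le(2LT)^n$ and $A_T\det B_T\le(2LT)^{n-1}$. Hence, for $T\ge T_0$,
$$\sum_{k<T}\ln\frac{A_k}{E_k}\le\sqrt v\,T,\qquad\sum_{k<T}r_k=\ln(A_T\det B_T)\le\sqrt v\,T.\tag{23}$$

We claim that $|\mathcal S|>vT$ if $v$ is small. Suppose that $|\mathcal S|\le vT$. Formula (2) gives
$$h_{k+1}\ge\frac{\langle g_{k+1},s_k\rangle^2}{\langle s_k,y_k\rangle}=(1-u_k)^2E_k\|g_k\|^2.$$
Moreover, $\|y_k\|^2\le Lu_k^2E_k\|g_k\|^2\le\kappa u_k^2\|g_k\|^2$. For $k\notin\mathcal S$, it follows that
$$r_k\ge2\ln\frac{1-v}{1+\sqrt\kappa\,v}\ge-6\sqrt\kappa\,v.$$
For $k\in\mathcal S$ we use $r_k\ge-\ell_k$, where $\ell_k=\ln^+(1/(\mu A_{k+1}))$. By the inequality $\ln^+x\le\sqrt x$, the Cauchy–Schwarz inequality and (22),
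$$\sum_{k\in\mathcal S}\ell_k\le\sqrt{2\kappa v}\,T.$$
The negative parts of the $r_k$ thus sum to $\mathcal O(\sqrt v)T$. By (23), $\sum_{k<T}|r_k|=\mathcal O(\sqrt v)T$.

For $k\in\mathcal S$ with $k\ge1$, identity (21) yields
$$\ln\frac1{t_k}=\ln\frac1{u_k}+r_{k-1}+r_k+\ln\frac{E_{k-1}}{A_{k+1}}\le\ln\frac1v+|r_{k-1}|+|r_k|+\ell_k.$$
In addition, $t_0\ge\min\{\alpha_0,2\beta(1-\rho)/L\}$ by (20), and $t_k=t_{k-1}/\beta$ for $k\notin\mathcal S\cup\{0\}$. So, for $T\ge T_0$, the number of indices $k<T$ with $t_k<1$ is at most
$$\sum_{k\in\mathcal S\cup\{0\}}\Big(1+\frac{\ln^+(1/t_k)}{\ln(1/\beta)}\Big)=\mathcal O(\sqrt v)T.$$
If $k\notin\mathcal S$ and $t_k\ge1$, then $A_k\le v/\mu$ by (21). By (22), there are at most $2\kappa vT$ such indices. Counting all indices gives $T=\mathcal O(\sqrt v)T$, which is false for small $v$. We fix such a $v$, and the claim follows.

Finally, (22), (23) and the concavity of the logarithm give
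$$\sum_{k<T}\ln\frac1{\mu E_k}\le\sqrt v\,T+T\ln(2\kappa)\le T\ln(6\kappa).$$
All terms on the left are nonnegative, so at most $vT/2$ of them exceed $(2/v)\ln(6\kappa)$. By (21), the remaining indices of $\mathcal S$ satisfy the conclusion with $\gamma=v(6\kappa)^{-2/v}/\mu$. ∎

**Theorem 3.3.** *Suppose that $f$ is strongly convex and that A1 and (19) hold. Then Algorithm 1 satisfies $T(\epsilon)=\mathcal O(\epsilon^{-2/\theta})$ as $\epsilon\to0$.*

*Proof.* Suppose that $T\ge T_0$ and $\|g_k\|>\epsilon$ for all $k\le T$. Put $e_k=f(x_k)-\min f$, so that $\epsilon^2/(2L)\le e_k\le\|g_k\|^2/(2\mu)$. Let $K=\lfloor vT/4\rfloor$. By (1) and (19), for $K\le k<T$,
$$\ln\frac{e_{k+1}}{e_k}\le\frac{e_{k+1}-e_k}{e_k}\le-2\mu\rho\frac{D_k}{\|g_k\|^2}+\frac{2L\sigma}{\epsilon^2}\Big(\frac{vT}4\Big)^{-\theta}.$$
By Lemma 3.2, at least $vT/4$ of these indices satisfy $D_k\ge\gamma\|g_k\|^2$. Put $c=\mu\rho\gamma v/4$. There is a constant $C$ such that the last term above is at most $c$ whenever $T\ge C\epsilon^{-2/\theta}$. In that case, summation gives $e_T\le e_K\exp(-cT)$. Since $e_K\le e_0+\sigma T$,
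$$\frac{\epsilon^2}{2L}\le(e_0+\sigma T)\exp(-cT),$$
which implies $T=\mathcal O(\ln(1/\epsilon))$. In all cases, $T=\mathcal O(\epsilon^{-2/\theta})$. ∎

Under strong convexity, the bound of [1] for $\theta\in(0,1)$ therefore keeps its order in $\epsilon$ with BFGS directions and without A3. For $\theta>1$, the order improves on $\epsilon^{-2}$. We have not tried to optimize the dependence on $L/\mu$.

## 4 Conclusion

In this paper, we examined how far the guarantees of [1] extend to the warm-started BFGS method used in its experiments. For objectives that are bounded below and have Lipschitz gradient, the Metropolis-based method finds approximate stationary points in one variable, and it needs $\mathcal O(\epsilon^{-2/\theta})$ iterations under strong convexity. In two or more variables, it can converge to a non-stationary point of a smooth, strictly convex, coercive function from an open set of starting points. The same is true of the four methods with which it was compared.

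The example depends on the parameters of the algorithm, in particular on the grid $\alpha_0\beta^{\mathbb Z}$. It also uses extremely small curvatures, so it describes exact arithmetic and does not predict floating-point behavior. We do not know whether a real-analytic convex function can have a spurious attractor for this method.
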